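# A SHORT PROOF OF THE JOINT LIMIT THEOREM FOR CENSORED LIKELIHOOD ESTIMATORS OF TWO TAIL PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Summary**

We give a short proof of the joint asymptotic normality of the estimators of Peng & Qi (2004) for the first and second order parameters of a heavy tail, under their third order condition and their conditions on the sample fraction. An exact identity for mixtures of exponential densities replaces the expansions in the unknown parameters. The proof shows that a consistent solution of the likelihood equations exists, and it applies to every solution that stays in a compact subset of an explicit region. Some restriction on the solution, implicit in the original proof, is shown to be unavoidable. Two entries of the original covariance matrix are corrected.

*Key words:* Censored likelihood, divided difference, exponential mixture, second order regular variation, tail index.

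## 1. Introduction

Extrapolation beyond the range of a heavy tailed sample depends on the tail index. The estimator of Hill (1975) is biased when many upper order statistics are used, and one remedy is to fit a second term of the tail together with the first; see Beirlant et al. (1999) and Feuerverger & Hall (1999).

Let $X_{n,1}\le\cdots\le X_{n,n}$ be the order statistics of $n$ independent observations from a distribution function $F$ with

$$1-F(x)=cx^{-\alpha_0}+dx^{-\beta_0}+o(x^{-\beta_0}),\qquad x\to\infty, \tag{1}$$

where $c>0$, $d\ne0$ and $\beta_0>\alpha_0>0$. Peng & Qi (2004) estimated $(\alpha_0,\beta_0)$ from a censored likelihood and derived a joint normal limit. Their proof is the only earlier one known to us. It uses weighted third order inequalities, with two cases, to expand the likelihood equations in several stages. It then solves the expanded equations by elimination. Beirlant, Joossens & Segers (2009) described the model as a mixture of two Pareto laws. They analysed a related model through linearized score equations, with a smaller sample fraction and an external estimator of the second order parameter.

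In this paper we use the mixture form to avoid expanding in the parameters. The difference between the fitted mixture and the true one is *exactly* a linear combination of three functions, and its coefficients are the estimation errors, suitably scaled. The likelihood equations thus become a $3\times3$ system in these errors. Consistency, the two rates, asymptotic normality and the existence of a solution all follow from this one system, and the limiting covariance is read from the inverse of a Gram matrix.

The original statement needs two amendments. Its variance for the second component and its covariance are incorrect (Remark 1). Also, the conclusion cannot hold for an arbitrary solution (Section 3), so we specify a class of solutions, which contains all those reached by the original argument (Remark 2). Section 2 gives the equations and the theorem, and the proofs are in the Appendix.

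## 2. Methodology

Put $Z_i=\log(X_{n,n-i+1}/X_{n,n-k})$ for $1\le i\le k$, and write $P_k\phi=k^{-1}\sum_{i=1}^k\phi(Z_i)$. Let $\bar Z$ be the mean of the $Z_i$, so that $1/\bar Z$ is the Hill estimator. For $\theta=(\alpha,\beta,p)$ and $z\ge0$ define

$$e_a(z)=ae^{-az},\qquad f_\theta=(1-p)e_\alpha+pe_\beta,\qquad Q_\theta(z)=\frac{f_\theta(z)}{e_\beta(z)}=p+(1-p)\frac{\alpha}{\beta}e^{(\beta-\alpha)z}.$$

The estimators of Peng & Qi are solutions $(\alpha,\beta)$ of

$$\frac1k\sum_{i=1}^k\frac1{Q_\theta(Z_i)}=1,\qquad \frac1k\sum_{i=1}^k\frac{Z_i}{Q_\theta(Z_i)}=\frac1\beta,\qquad \beta>\alpha>0,\quad \beta>1/\bar Z, \tag{2}$$

in which

$$p=\frac{\alpha\beta}{\beta-\alpha}\Big(\frac1\alpha-\bar Z\Big). \tag{3}$$

These are their equations (16)–(18). Here and below we quote the manuscript version of their paper.

Relation (3) says that $\bar Z=(1-p)/\alpha+p/\beta$. We may therefore regard $p$ as a third unknown and write the equations in (2) and (3) as

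$$\Psi_k(\theta):=P_k\phi_\theta-\int\phi_\theta f_\theta=0,\qquad \phi_\theta(z)=\Big(z,\ \frac1{Q_\theta(z)},\ \frac z{Q_\theta(z)}\Big)^{\top}. \tag{4}$$

Integrals without limits are over $(0,\infty)$. Under (3),

$$1-p=\frac{\alpha(\beta\bar Z-1)}{\beta-\alpha},\qquad f_\theta(0)=\alpha\beta\Big(\frac1\alpha+\frac1\beta-\bar Z\Big). \tag{5}$$

So the constraint $\beta>1/\bar Z$ means $p<1$, and $f_\theta$ is then positive on $[0,\infty)$ exactly when $1/\alpha+1/\beta>\bar Z$. Replacing $\bar Z$ by its limit $1/\alpha_0$ gives the open region

$$R=\{(\alpha,\beta):\ 0<\alpha<\beta,\ \ \beta>\alpha_0,\ \ 1/\alpha+1/\beta>1/\alpha_0\}.$$

It contains $(\alpha_0,\beta)$ for every $\beta>\alpha_0$.

Let $U$ be the inverse of $1/(1-F)$. Put $\lambda=\beta_0/\alpha_0$, $r=\lambda-1$, $\psi(x)=(1-x^{-r})/r$ and

$$D(t,x)=\log U(tx)-\log U(t)-\alpha_0^{-1}\log x-A(t)\psi(x),$$

where $A$ is a measurable function with

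$$A(t)\sim-\alpha_0^{-2}(\beta_0-\alpha_0)\,d\,c^{-\lambda}t^{-r},\qquad t\to\infty. \tag{6}$$

The third order condition is that, for some $\rho\le0$ and some measurable $B(t)\to0$ of eventually constant sign,

$$\lim_{t\to\infty}\frac{D(t,x)}{A(t)B(t)}=h(x):=\int_1^xy^{-\lambda}\,\frac{y^\rho-1}{\rho}\,dy,\qquad x>0. \tag{7}$$

When $\rho=0$ the last fraction means $\log y$.

**Theorem 1.** *Assume (1), (6) and (7). Let $k\to\infty$ and $k/n\to0$, with*

$$\sqrt k\,|A(n/k)|\to\infty,\qquad \sqrt k\,A^2(n/k)\to0,\qquad \sqrt k\,|A(n/k)B(n/k)|\to0. \tag{8}$$

*(i) With probability tending to one, (2)–(3) has a solution, which can be chosen to converge in probability to $(\alpha_0,\beta_0)$.*

*(ii) Let $K$ be any compact subset of $R$. Suppose that, with probability tending to one, $(\hat\alpha,\hat\beta)$ solves (2)–(3) and lies in $K$. Then*

$$\Big(\sqrt k(\hat\alpha-\alpha_0),\ \sqrt k\,A(n/k)(\hat\beta-\beta_0)\Big)\xrightarrow{d}(N_1,N_2), \tag{9}$$

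*where $(N_1,N_2)$ is a centred normal vector with*

$$E(N_1^2)=\frac{\alpha_0^2\lambda^4}{(\lambda-1)^4},\qquad E(N_2^2)=\frac{\lambda^2(2\lambda-1)^3}{(\lambda-1)^2},\qquad E(N_1N_2)=-\frac{\alpha_0\lambda^2(2\lambda-1)^2}{(\lambda-1)^3}. \tag{10}$$

**Remark 1.** Peng & Qi give the same $E(N_1^2)$, but they state $(\lambda-1)^2/\{\lambda^2(2\lambda-1)\}$ and $\alpha_0/(\lambda-1)$ for the other two moments. Their matrix is the covariance of $(N_1,-N_2/\kappa)$, where

$$\kappa=\lambda^2(2\lambda-1)^2/(\lambda-1)^2.$$

The discrepancy is visible in their final expansions. The right side of their (43) needs the opposite sign. The right side of their (44) needs the factor $\kappa$, which comes from the coefficient $1/(\alpha_0\kappa)$ of $A(n/k)(\beta-\beta_0)$ in their (41). For $\lambda=2$ the variance of $N_2$ is $108$ rather than $1/12$.

**Remark 2.** Peng & Qi assume that a solution exists and do not say which one is used. Their argument discards terms of order $(\alpha-\alpha_0)^2$ against $\alpha-\alpha_0$, and it divides by coefficients that degenerate as $\beta\to\alpha_0$ or $\beta\to\infty$. It therefore concerns solutions for which $\hat\alpha$ is already close to $\alpha_0$ and $\hat\beta$ stays in a compact subset of $(\alpha_0,\infty)$. Part (ii) covers these and assumes consistency of neither component. We make no claim about solutions that approach the boundary of $R$ or escape to infinity.

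**Remark 3.** Peng & Qi write (6) as an equality, but it has to be read asymptotically for (7) to be satisfiable. Indeed, equality gives $D(t,xy)=D(t,x)+D(tx,y)$, and hence $h(xy)=h(x)+x^{\rho-r}h(y)$. Since $h'(1)=0$, differentiating at $y=1$ would give $h'\equiv0$.

## 3. An example

The following example, a Burr distribution, shows that the restriction on the solution in Theorem 1(ii) cannot simply be omitted.

**Proposition 1.** *Let $F(x)=x/(1+x)$ for $x>0$, and let $k=\lfloor n^{3/4}\rfloor$. Then (1) and (6)–(8) hold with $\alpha_0=1$ and $\beta_0=2$. With probability bounded away from zero for large $n$, the system (2)–(3) has a solution with $\beta\ge k$.*

Choose such a solution when there is one, and the solution of Theorem 1(i) otherwise. The resulting estimator solves (2)–(3) with probability tending to one, but the left side of (9) is not tight.

## Appendix

### A. Proof of Theorem 1

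Raising the positive observations to the power $\alpha_0$ multiplies the $Z_i$ and $A$ by $\alpha_0$ and divides the solutions $(\alpha,\beta)$ by $\alpha_0$. So we may assume that $\alpha_0=1$ and $\beta_0=\lambda$.

We use two standard facts about regular variation. First, (7) is a second order condition on $\log U(t)-\log t$, so it holds locally uniformly in $x$ and $|B|$ is regularly varying with index $\rho$ (de Haan & Stadtmüller, 1996; de Haan & Ferreira, 2006, Section B.3). Second, for a regularly varying function $w$, the ratio $w(tx)/w(t)$ converges locally uniformly in $x>0$.

We need three lemmas. The first is a crude form of the uniform inequalities of Drees (1998), and we prove it directly.

**Lemma 1.** *As $t\to\infty$, $\ \sup_{x\ge1}|D(t,x)|=O(|A(t)B(t)|)$.*

*Proof.* Put $w=|AB|$. Since $\psi(2x)=\psi(2)+2^{-r}\psi(x)$,

$$D(t,2x)=D(t,2)+D(2t,x)+\{A(2t)-2^{-r}A(t)\}\psi(x).$$

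Taking $x=2$ shows that the term in braces is $O(w(t))$. As $\psi$ is bounded on $[1,\infty)$, there is a constant $C$ such that, for large $t$,

$$|D(t,2x)|\le|D(2t,x)|+Cw(t)\quad(x\ge1),\qquad |D(t,x)|\le Cw(t)\quad(1\le x\le2).$$

Iteration gives $\sup_{x\ge1}|D(t,x)|\le C\sum_{j\ge0}w(2^jt)$. This is $O(w(t))$ because $w(2t)/w(t)\to2^{\rho-r}<1$. ∎

By Rényi's representation, we may take $X_{n,n-k}=U(T)$ and take the $k$ largest observations, in some order, to be $U(Te^{W_i})$. Here $W_1,\dots,W_k$ are independent standard exponential variables and $kT/n\xrightarrow{p}1$. Label the $Z_i$ accordingly, and put

$$\varepsilon=-A(T)/r,\qquad g=(1-\varepsilon)e_1+\varepsilon e_\lambda,\qquad G_k\phi=\frac1{\sqrt k}\sum_{i=1}^k\Big(\phi(W_i)-\int\phi e_1\Big).$$

Both $A(T)/A(n/k)$ and $B(T)/B(n/k)$ tend to one in probability. Hence (8) gives $\sqrt k|\varepsilon|\xrightarrow{p}\infty$ and $\sqrt k\varepsilon^2\xrightarrow{p}0$, and Lemma 1 gives

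$$Z_i=W_i-\varepsilon(1-e^{-rW_i})+o_p(k^{-1/2})\quad\text{uniformly in }i. \tag{11}$$

Let $\|\cdot\|$ denote the supremum norm on $[0,\infty)$.

**Lemma 2.** *There are random variables $S_k=O_p(1)$ such that $|G_k\phi|\le S_k\|\phi'\|$ for all $\phi\in C^1[0,\infty)$ with bounded derivative. For each fixed $C$, uniformly over $\phi\in C^2[0,\infty)$ with $\|\phi'\|+\|\phi''\|\le C$,*

$$P_k\phi=\int\phi g+k^{-1/2}G_k\phi+o_p(k^{-1/2}).$$

*Proof.* We have $\phi(W_i)=\phi(0)+\int\phi'(z)1(W_i>z)\,dz$. So the first claim holds with $S_k=\int|G_k1_{(z,\infty)}|\,dz$, whose mean is at most $\int e^{-z/2}dz=2$.

Put $\chi(z)=\phi'(z)(1-e^{-rz})$. By (11) and Taylor's formula,

$$\phi(Z_i)=\phi(W_i)-\varepsilon\chi(W_i)+o_p(k^{-1/2})$$

uniformly in $i$ and $\phi$. The first claim applied to $\chi$, followed by integration by parts, gives

$$\frac1k\sum_{i=1}^k\chi(W_i)=\int\phi'(z)(e^{-z}-e^{-\lambda z})\,dz+O_p(k^{-1/2})=\int\phi\,(e_1-e_\lambda)+O_p(k^{-1/2})$$

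uniformly in $\phi$. Since $\varepsilon\xrightarrow{p}0$, averaging over $i$ proves the second claim. ∎

We now derive the system on which the proof rests. Define the divided difference $e[a,b]=(e_a-e_b)/(a-b)$, extended continuously by $e[a,a](z)=(1-az)e^{-az}$. Then, with no remainder,

$$f_\theta-g=(1-p)(e_\alpha-e_1)+(p-\varepsilon)(e_\beta-e_1)+\varepsilon(e_\beta-e_\lambda)=m_\theta^{\top}v(\theta), \tag{12}$$

where

$$m_\theta=\big(e[\alpha,1],\ e_\beta-e_1,\ e[\beta,\lambda]\big)^{\top},\qquad v(\theta)=\big((1-p)(\alpha-1),\ p-\varepsilon,\ \varepsilon(\beta-\lambda)\big)^{\top}.$$

Note that $\int m_\theta=0$.

Let $\Theta=\{\theta:0<\alpha<\beta,\ \beta>1,\ p<1,\ f_\theta(0)>0\}$. With $x=e^{-(\beta-\alpha)z}$ we have

$$1/Q_\theta(z)=x/\{px+(1-p)\alpha/\beta\}.$$

For $\theta\in\Theta$ the denominator is positive at $x=0$ and at $x=1$, and hence on $[0,1]$. So $1/Q_\theta$ and its first two derivatives in $z$ are jointly continuous in $(\theta,z)$ and decay exponentially in $z$, uniformly on compact subsets of $\Theta$. On such subsets $\|\phi_\theta'\|$ and $\|\phi_\theta''\|$ are therefore bounded, $\theta\mapsto\phi_\theta'$ is continuous in $\|\cdot\|$, and the matrix

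$$M(\theta)=\int\phi_\theta m_\theta^{\top}$$

is continuous. Lemma 2 and (12) now give, uniformly on compact subsets of $\Theta$,

$$\Psi_k(\theta)+M(\theta)v(\theta)=k^{-1/2}G_k\phi_\theta+o_p(k^{-1/2})=O_p(k^{-1/2}). \tag{13}$$

The rank of $M(\theta)$ can be found without computing its entries. We use the classical sign change argument for Chebyshev systems (Karlin & Studden, 1966); see Jewell (1982) for zero counting in exponential mixtures.

**Lemma 3.** *For $\theta\in\Theta$, the first two columns of $M(\theta)$ are linearly independent. If also $\alpha=1$, then $M(\theta)$ is invertible.*

*Proof.* Since $\beta>\max(\alpha,1)$ and $\lambda>1$, the first two components of $m_\theta$ are linearly independent functions, and all three are independent when $\alpha=1$. It thus suffices to show that $\int\phi_\theta u\ne0$ for every nonzero function $u$ in the span of these components.

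Suppose that $\int\phi_\theta u=0$. As $p\ne1$, the constant $1$ and the components of $\phi_\theta$ span the functions $q/f_\theta$ with

$$q\in V=\operatorname{span}\{e^{-\alpha z},\ ze^{-\alpha z},\ e^{-\beta z},\ ze^{-\beta z}\}.$$

Since also $\int u=0$, we have $\int qu/f_\theta=0$ for all $q\in V$.

A nonzero sum $\sum_j\ell_j(z)e^{-a_jz}$, with distinct real $a_j$ and real polynomials $\ell_j$, has fewer than $\sum_j(1+\deg\ell_j)$ real zeros, counted with multiplicity. (Multiply by $e^{a_1z}$, differentiate, and use Rolle's theorem and induction.) So $u$ and each nonzero $q\in V$ have at most three real zeros.

Take the points of $(0,\infty)$ at which $u$ changes sign, and add negative numbers if necessary to obtain three distinct points. As $\dim V=4$, some nonzero $q\in V$ vanishes at these points. They are its only zeros, and they are simple. Hence $qu$ has constant sign on $(0,\infty)$, apart from finitely many zeros. This contradicts $\int qu/f_\theta=0$. ∎

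**Proof of Theorem 1.** Put $\theta_0=(1,\lambda,0)\in\Theta$.

*Existence.* We use Brouwer's theorem, as Aitchison & Silvey (1958) did for likelihood equations. Choose $\delta_n>0$ with $\sqrt k\,\delta_n\to\infty$ and $\delta_n/A(n/k)\to0$. For $|v|\le\delta_n$, invert $v(\theta)$ by setting

$$p=\varepsilon+v_2,\qquad \alpha=1+v_1/(1-p),\qquad \beta=\lambda+v_3/\varepsilon.$$

The resulting $\theta(v)$ tends to $\theta_0$ in probability, uniformly on this ball. By Lemma 3, with probability tending to one the map

$$v\mapsto v+M(\theta(v))^{-1}\Psi_k(\theta(v))$$

is defined and continuous on the ball. By (13) it is uniformly $O_p(k^{-1/2})$. So with probability tending to one it maps the ball into itself and has a fixed point; for a measurable choice, take the lexicographically smallest. There $\Psi_k(\theta(v))=0$ and $\theta(v)\in\Theta$. In view of (4) and (5), this proves (i).

*Consistency.* Let $(\hat\alpha,\hat\beta)$ be as in (ii). Define $\hat p$ by (3), and put $\hat\theta=(\hat\alpha,\hat\beta,\hat p)$ and $\hat v=v(\hat\theta)$. By (11), $\bar Z\xrightarrow{p}1$. So (5) shows that $\hat\theta$ lies in a fixed compact subset of $\Theta$ with probability tending to one, and (13) gives

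$$M(\hat\theta)\hat v=k^{-1/2}G_k\phi_{\hat\theta}+o_p(k^{-1/2})=O_p(k^{-1/2}). \tag{14}$$

Since $\hat v_3=\varepsilon(\hat\beta-\lambda)\xrightarrow{p}0$, the first part of Lemma 3 and compactness give $(\hat v_1,\hat v_2)\xrightarrow{p}0$. Hence $\hat p\xrightarrow{p}0$ and $\hat\alpha\xrightarrow{p}1$. The second part of Lemma 3 and compactness then give $M(\hat\theta)^{-1}=O_p(1)$, so that $\hat v=O_p(k^{-1/2})$. In particular $\hat\beta-\lambda=\hat v_3/\varepsilon\xrightarrow{p}0$. Thus $\hat\theta\xrightarrow{p}\theta_0$.

*The limit law.* By Lemma 2, $G_k\phi_{\hat\theta}-G_k\phi_{\theta_0}\xrightarrow{p}0$. So (14) becomes

$$\sqrt k\,\hat v=M(\theta_0)^{-1}G_k\phi_{\theta_0}+o_p(1).$$

Put

$$s=m_{\theta_0}/e_1=\big(1-z,\ \lambda e^{-rz}-1,\ (1-\lambda z)e^{-rz}\big)^{\top},\qquad J=\int ss^{\top}e_1.$$

The vector $\phi_{\theta_0}=(z,\lambda e^{-rz},\lambda ze^{-rz})^{\top}$ equals $Ls$ plus a constant vector, for an invertible matrix $L$. Since $\int se_1=0$, we have $M(\theta_0)=LJ$, and the central limit theorem gives

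$$\sqrt k\,\hat v=J^{-1}G_ks+o_p(1)\xrightarrow{d}N(0,J^{-1}).$$

The left side of (9) is $\sqrt k(\hat v_1,-r\hat v_3)+o_p(1)$, so it has a centred normal limit.

It remains to evaluate three entries of $J^{-1}$. With $\mu=2\lambda-1$, the formula $\int z^je^{-az}dz=j!/a^{j+1}$ gives

$$J=\begin{pmatrix}1&r/\lambda&1/\lambda^2\\ r/\lambda&r^2/\mu&r\lambda/\mu^2\\ 1/\lambda^2&r\lambda/\mu^2&(\lambda^2+r^2)/\mu^3\end{pmatrix}.$$

Because $\lambda^2-\mu=r^2$, the cofactors of the first row are $r^4/\mu^4$, $-2r^3/(\lambda\mu^3)$ and $r^4/(\lambda\mu)^2$, and the $(3,3)$ cofactor is $r^4/(\lambda^2\mu)$. Hence $\det J=r^8/(\lambda\mu)^4$, and

$$(J^{-1})_{11}=\frac{\lambda^4}{r^4},\qquad r^2(J^{-1})_{33}=\frac{\lambda^2\mu^3}{r^2},\qquad -r(J^{-1})_{13}=-\frac{\lambda^2\mu^2}{r^3}.$$

Returning to general $\alpha_0$ multiplies $N_1$ by $\alpha_0$ and leaves $N_2$ unchanged. This gives (10). ∎

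### B. Proof of Proposition 1

Here (1) holds with $c=1$ and $d=-1$, and $U(t)=t-1$. With $A(t)=1/(t-1)$,

$$\frac{D(t,x)}{A(t)}=\int_1^x\frac{1-y}{y^2(ty-1)}\,dy.$$

So (6)–(8) hold with $B(t)=-1/t$ and $\rho=-1$. Also $Z_i=\log\{(Te^{W_i}-1)/(T-1)\}$, which lies in $[W_i,2W_i]$ when $T\ge2$.

We construct a solution whose second mixture component fits the smallest $Z_i$. Fix a small $\eta\in(0,1/4)$, and consider the disjoint events

$$\Omega_j=\Big\{kW_j\le\eta,\quad kW_i\ge1\ \text{ for all } i\ne j,\quad \sum_{i\ne j}(kW_i)^{-2}\le2\Big\},\qquad 1\le j\le k.$$

We have $E\{(kW_i)^{-2}\mid kW_i\ge1\}\le\int(1+kx)^{-2}dx=1/k$. Markov's inequality therefore gives $P(\Omega_j)\ge(1-e^{-\eta/k})/(2e)$. Thus, with probability at least $\eta/(2e)+o(1)$, some $\Omega_j$ occurs, $T\ge2$ and $1/2\le\bar Z\le2$. Work on this event, and put $\zeta=Z_j=\min_iZ_i$. Then $0<k\zeta\le2\eta$ almost surely.

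For $(p,y)$ in the rectangle $[1/(2k),2/k]\times[\zeta,2\zeta]$, set $\beta=1/y$ and $\alpha=(1-p)/(\bar Z-py)$. Then (3) holds, and for large $k$,

$$1/3\le(1-p)\alpha\le\alpha\le3,\qquad 1/(3\zeta)\le\beta-\alpha\le1/\zeta.$$

The weights $\pi_i=p/Q_\theta(Z_i)\in(0,1)$ satisfy

$$\frac{\pi_i}{1-\pi_i}=\frac{p\beta\,e^{-(\beta-\alpha)Z_i}}{(1-p)\alpha}.$$

For $i=j$ this is at least $1/(24e\eta)$. For the other indices, the boundedness of $x^3e^{-x/3}$ on $(0,\infty)$ gives an absolute constant $C$ with

$$\sum_{i\ne j}\pi_i\le\sum_{i\ne j}\frac{\pi_iZ_i}{\zeta}\le\frac6{k\zeta}\sum_{i\ne j}\frac{Z_i}{\zeta}e^{-Z_i/(3\zeta)}\le Ck\zeta\sum_{i\ne j}(kZ_i)^{-2}\le4C\eta.$$

Take $\eta$ so small that $24e\eta\le1$ and $4C\eta\le1/2$. Then $\pi_j\ge1/2$, and the continuous map

$$(p,y)\mapsto\Big(\frac1k\sum_i\pi_i,\ \frac{\sum_i\pi_iZ_i}{\sum_i\pi_i}\Big)$$

sends the rectangle into itself. (This is the EM update of Dempster, Laird & Rubin (1977) for the second component.) By Brouwer's theorem it has a fixed point. There both equations in (2) hold, and $\beta\ge1/(2\zeta)\ge k$, so the constraints in (2) hold as well. ∎
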